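\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{algorithm}[proposition]{Algorithm}

\begin{document}

\title{Optimal Penalty Schedules in the Majorization Penalty Method for SVM with Sparse Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse constrained support vector machine maximizes the margin subject to a bound on the number of margin violations. Lu and Li analyzed a majorization penalty method for this model with a fixed penalty parameter, in which case the limit is in general infeasible. We let the parameter $\rho_k$ grow and determine how fast the method can approach a solution of the constrained model. For all data and every nondecreasing sequence $\{\rho_k\}$, the iterates have finite length. If $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, then for almost all data every feasible limit is a local minimizer of the constrained model. We give an adaptive rule for $\rho_k$, free of problem constants, under which the error is $O(1/k)$ on every data set. An example with five samples shows that no schedule does better, and that no schedule fixed in advance attains this rate on all data. The convergence and rate results hold for least squares objectives over any finite union of polyhedra.

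\medskip\noindent
Support Vector Machine; Majorization Penalty Method; Penalty Schedule; Convergence Rate; Sparse Constraint.
\end{abstract}

\section{Introduction}

A support vector machine (SVM) classifies samples $x_1,\dots,x_n\in\R^m$ with labels $y_1,\dots,y_n\in\{-1,1\}$ by a hyperplane $\omega^\top x+b=0$. The hard-margin model minimizes $\frac12\|\omega\|^2$ under the constraints $y_i(\omega^\top x_i+b)\ge1$. Lu and Li \cite{LL} allow $s$ of these constraints to fail, where $0\le s<n$:
\begin{equation}\label{svm}
\min_{\omega,b}\ \tfrac12\|\omega\|^2\quad\text{s.t.}\quad\|z_+\|_0\le s,\quad z_i=1-y_i(\omega^\top x_i+b),\ i=1,\dots,n.
\end{equation}
Other methods for such counting terms include the Newton method of Zhou, Pan and Xiu \cite{ZPX} and the ADMM of Wang et al.\ \cite{W}.

The majorization penalty method (\texttt{MPM}) of \cite{LL} follows Zhou, Xiu and Qi \cite{ZXQ}. It penalizes the squared distance from $z$ to the constraint set with a fixed weight $\rho$ and solves one linear system per iteration. The main theorem of \cite{LL} states that the steps tend to zero, that an accumulation point is stationary for the penalized problem if its vector $z$ has distinct entries, and that the whole sequence converges if it has an isolated accumulation point.

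More is known for fixed $\rho$. \texttt{MPM} is a proximal distance algorithm in the sense of Keys, Zhou and Lange \cite{KZL}. Landeros et al.\ \cite{LPZL} proved convergence of such algorithms for semialgebraic problems under a coercivity assumption. Liu, Pong and Takeda \cite{LPT} obtained linear rates for related level-bounded difference-of-convex problems from the Kurdyka--\L ojasiewicz (KL) inequality. However, a stationary point of the penalized problem with $\omega\ne0$ is never feasible for \eqref{svm}, so $\rho$ has to tend to infinity. Landeros et al.\ use geometric schedules and remark that no optimal schedule is known \cite[Section 1]{LPZL}.

For convex problems, a growing weight is covered by the theory of hierarchical minimization; see Cabot \cite{C}, Attouch and Czarnecki \cite{AC}, and Bo\c{t} et al.\ \cite{B}. Jiang and Xu \cite{JX} studied a stochastic proximal distance method with growing weights. In the nonconvex case, Zhang et al.\ \cite{ZMPT} gave complexity bounds for a single-loop smoothing method. Tao showed that variable smoothing methods can fail to converge \cite{T1}, and proved convergence under a lifted KL condition and conditions on the schedule \cite{T2}. The closest result we know is due to Xu, Li and Pong \cite[Theorem 3.3]{XLP}. Using the KL property, they prove whole-sequence convergence and rates for a quadratic penalty method with $\rho_k$ of order $k^r$, $2/3<r<1$. These results do not cover arbitrary schedules for \eqref{svm}, and they do not identify the best attainable rate.

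{\bf Our Contribution.} We keep the iteration of \cite{LL} and vary only the penalty parameter.
\begin{itemize}
\item For every nondecreasing schedule, the whole sequence converges and has finite length (Theorem \ref{main}). No boundedness, distinctness, isolation or constraint qualification is assumed. For a constant schedule this removes both hypotheses of the theorem in \cite{LL}.
\item A simple adaptive rule gives the error bound $O(1/k)$ on every instance, including degenerate ones. For every schedule tending to infinity with small increments, the error has exact order $1/\rho_k$ unless the limit has $\omega=0$ (Theorems \ref{rate} and \ref{local}).
\item If $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, then for almost all data a feasible limit is a local minimizer of \eqref{svm} itself (Theorem \ref{local}).
\item The divergence condition cannot be dropped, the rate $1/k$ cannot be improved by any schedule, and no schedule fixed in advance attains it on all data (Theorem \ref{lower}).
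\end{itemize}
For this class of problems, the question of the optimal schedule is thus answered up to constant factors. The condition $\sum1/\rho_k=\infty$ and the use of a rescaled energy come from the convex theory \cite{C,AC}. Telescoping square roots of energy gaps is the usual KL argument \cite{AB}, and the splitting into convex pieces is used as in Li and Pong \cite{LP}. The new difficulty is that raising $\rho_k$ adds energy, which may move the iterates from piece to piece. We control these moves through the values and slopes of the optimal value functions of the pieces.

Section 2 sets up the penalty problem, and Section 3 studies its convex pieces. Section 4 contains the algorithm and the convergence theorems. Section 5 proves the lower bounds, and Section 6 concludes.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $u_+=\max(u,0)$, and $\Pi_\Omega$ for the projection onto $\Omega$. The letter $C$ denotes constants that are independent of $k$ and may change from line to line. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$.

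\section{Penalty Method over a Union of Polyhedra}

We treat the more general problem
\begin{equation}\label{gen}
\min_\theta\ f(\theta):=\tfrac12\|P\theta-a\|^2\quad\text{s.t.}\quad z(\theta):=\bar z-\bar Q\theta\in\Omega:=\bigcup_{T\in\cT}\Omega_T,
\end{equation}
where $\cT$ is finite, each $\Omega_T$ is a nonempty convex polyhedron, and $\ker P\cap\ker\bar Q=\{0\}$. To recover \eqref{svm}, take $\theta=(\omega,b)$, $P\theta=\omega$, $a=0$ and $\bar z=(1,\dots,1)$, and let $\bar Q$ have rows $y_i(x_i^\top,1)$. Then $T$ ranges over the sets of $n-s$ indices, and $\Omega_T=\{z: z_i\le0\text{ for }i\in T\}$.

The penalized objective is $f+\rho p$, where
$$p(\theta):=\tfrac12\dist^2(z(\theta),\Omega)=\min_Tp_T(\theta),\qquad p_T(\theta):=\tfrac12\dist^2(z(\theta),\Omega_T).$$
For each piece $T$, define
$$\ell_T:=\min p_T,\quad X_T:=\argmin p_T,\quad f_T:=\min_{X_T}f,\quad\Theta_T:=\argmin_{X_T}f.$$
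Section 3 shows that these minima are attained. For \eqref{svm} we have $p_T=\frac12\sum_{i\in T}(z_i)_+^2$. If the samples in $T$ are linearly separable, then $\ell_T=0$ and $\Theta_T$ is the solution set of their hard-margin SVM.

Given $\pi^k\in\Pi_\Omega(z(\theta^k))$, the function $\frac12\|z(\theta)-\pi^k\|^2$ majorizes $p$ at $\theta^k$. For \eqref{svm} it equals the majorization function of \cite{LL}, because $\langle\pi^k,z(\theta^k)-\pi^k\rangle=0$. One step of \texttt{MPM} is
\begin{equation}\label{step}
\theta^{k+1}=\argmin_\theta\ f(\theta)+\tfrac{\rho_k}2\|z(\theta)-\pi^k\|^2 .
\end{equation}

\begin{remark}\label{normal}
On each coset of $\ker\bar Q$, the map $z$ is constant and $f$ has a unique minimizer. These minimizers form the affine space $\mathcal V=\{\theta:\nabla f(\theta)\perp\ker\bar Q\}$, on which $z$ is injective. It contains $\theta^k$ for $k\ge1$, the sets $\Theta_T$, and all minimizers of $f$ and of $f+\rho p_T$. Restricting to $\mathcal V$ and changing coordinates affinely, we may therefore assume $\bar Q^\top\bar Q=I$. We do so in Sections 3, 4.1 and 4.2. Then $\|\theta-\theta'\|=\|z(\theta)-z(\theta')\|$.
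\end{remark}

\section{The Convex Pieces of the Penalty Function}

Put $r_T(\theta)=z(\theta)-\Pi_{\Omega_T}(z(\theta))$. The function $p_T=\frac12\|r_T\|^2$ is convex, and its gradient $-\bar Q^\top r_T$ is 1-Lipschitz. Hence, for $\ell\le\ell_T$,
\begin{equation}\label{lip}
\|\nabla p_T\|^2\le2(p_T-\ell),\qquad\sqrt{p_T-\ell}\ \text{ is 1-Lipschitz}.
\end{equation}
Also $\|\nabla f\|^2\le2Lf$ with $L=\|P\|^2$.

Projection onto a polyhedron is piecewise affine. So for each $T$ the space is covered by finitely many closed polyhedra with nonempty interior, called cells, on each of which $r_T(\theta)=R\theta+h$ for some $R$ and $h$. Fix $\mu\in(0,1)$ below all positive eigenvalues of all the matrices $R^\top R$ and $P^\top P+R^\top R$. The first proposition is an error bound whose constant does not deteriorate as $\rho\to\infty$.

\begin{proposition}\label{eb}
Let $\varphi=p_T$ and $\nu=\mu$, or let $\varphi=f+\rho p_T$ and $\nu=\mu\min(1,\rho)$ with $\rho>0$. Then $\varphi$ attains its minimum, and for all $\theta$
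$$\tfrac\nu2\dist^2(\theta,\argmin\varphi)\le\varphi(\theta)-\min\varphi\le\tfrac1{2\nu}\|\nabla\varphi(\theta)\|^2 .$$
\end{proposition}
\begin{proof}
On a cell, $\varphi$ is a linear least squares function, so its gradient lies in the range of its Hessian $H$. The positive eigenvalues of $H$ are at least $\nu$. Indeed, $P^\top P+\rho R^\top R$ dominates $\min(1,\rho)(P^\top P+R^\top R)$ and has the same range.

Let $\theta(\sigma)$ be the gradient flow of $\varphi$ from $\theta$, and let $v(\sigma)=\nabla\varphi(\theta(\sigma))$, which is locally Lipschitz. For each $\sigma$, some cell contains $\theta(\sigma)$ and $\theta(\sigma_i)$ for a sequence $\sigma_i\downarrow\sigma$. If $v$ is differentiable at $\sigma$, then $v'=-Hv$ for that cell. Thus $\|v(\sigma)\|\le\exp(-\nu\sigma)\|v(0)\|$. The flow therefore converges to a minimizer, and $\varphi(\theta)-\min\varphi=\int_0^\infty\|v\|^2$ gives the second inequality. The first follows in the standard way \cite{KNS}. By the second inequality, $\sqrt{\varphi-\min\varphi}$ decreases along the flow at a rate of at least $\sqrt{\nu/2}\,\|v\|$, and this bounds the length of the flow.
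\end{proof}

\begin{proposition}\label{root}
For $\ell\le\ell_T$ and all $\theta,\theta'$,
$$\big|\sqrt{p_T(\theta)-\ell}-\sqrt{p_T(\theta')-\ell}\,\big|\le\mu^{-1}\|\nabla p_T(\theta)-\nabla p_T(\theta')\|.$$
\end{proposition}
\begin{proof}
Since $I-\Pi_{\Omega_T}$ is firmly nonexpansive,
$$\|r_T(\theta)-r_T(\theta')\|^2\le\langle\nabla p_T(\theta)-\nabla p_T(\theta'),\theta-\theta'\rangle .$$
Hence $p_T=\psi\circ\nabla p_T$ for a function $\psi$ on the range $W$ of $\nabla p_T$. The set $W$ is the union of the images of the cells, which are polyhedra, so it is closed. It lies between the domain of the conjugate $p_T^*$ and the relative interior of that domain \cite[Theorems 23.4 and 23.5]{R}, so it is convex.

On a cell, $v=\nabla p_T(\theta)=R^\top(R\theta+h)$, and the component of $R\theta+h$ orthogonal to the range of $R$ is constant. On the image of the cell we therefore have $\psi(v)=\frac12v^\top(R^\top R)^\dagger v+\text{const}$, where $\dagger$ denotes the pseudoinverse. By \eqref{lip}, the gradient of this quadratic has norm at most $\|v\|/\mu\le\sqrt{2(\psi(v)-\ell)}/\mu$. So $\sqrt{\psi-\ell}$ is $\mu^{-1}$-Lipschitz on the image of each cell, first for $\ell<\ell_T$ and then by a limit for $\ell=\ell_T$. Finally, a segment in $W$ splits into finitely many segments, each contained in one such image.
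\end{proof}

For a given level $\ell\le\ell_T$ and for $t>0$, define
$$G_T(\theta,t):=f(\theta)+\frac{p_T(\theta)-\ell}{t},\qquad c_T(t):=\min_\theta G_T(\theta,t).$$

\begin{proposition}\label{value}
Let $\tau\ge0$, and suppose $\ell=\ell_T$ if $\tau=0$. The following hold for $t>\tau$ close to $\tau$ and every minimizer $\hat\theta$ of $G_T(\cdot,t)$.
\begin{itemize}
\item[(i)] $c_T$ agrees with a rational function that has no pole at $\tau$, and $c_T'(t)=-(p_T(\hat\theta)-\ell)/t^2$. We use this rational function to define $c_T(\tau)$ and $c_T'(\tau)$.
\item[(ii)] If $\tau=0$, then $c_T(0)=f_T$ and $\dist(\hat\theta,\Theta_T)\le Ct$, with $C$ independent of $t$ and $\hat\theta$.
\end{itemize}
\end{proposition}
\begin{proof}
The set $X_T=\{\nabla p_T=0\}$ is convex and is a finite union of polyhedra, so it is a polyhedron. Let $a_T$ be the point of the polyhedron $PX_T$ nearest to $a$. Then $\Theta_T=\{\theta\in X_T:P\theta=a_T\}\ne\emptyset$.

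(i) The point $\hat\theta$ lies in some cell, so it is a global minimizer of the convex quadratic $f+\|R\,\cdot+h\|^2/(2t)$. By Cramer's rule, the minimizers of this quadratic form a set $\vartheta(t)+(\ker P\cap\ker R)$ with $\vartheta$ rational. Thus $c_T(t)$ and $P\hat\theta$ are values of rational functions from a fixed finite list. Distinct rational functions do not meet on a short interval to the right of $\tau$. Moreover $c_T$ is continuous, being concave in $1/t$. So $c_T$ agrees with one of these functions on that interval. It has no pole at $\tau$, by continuity if $\tau>0$ and because $0\le c_T\le f_T$ if $\tau=0$. The formula for $c_T'$ holds because $G_T(\hat\theta,\cdot)-c_T$ has a minimum at $t$.

(ii) Since $f(\hat\theta)\le f_T$, we have $\|\nabla p_T(\hat\theta)\|=t\|\nabla f(\hat\theta)\|\le Ct$. Proposition \ref{eb} gives $\theta'\in X_T$ with $\|\theta'-\hat\theta\|\le Ct$. Then
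$$f_T+\tfrac12\|P\theta'-a_T\|^2\le f(\theta')\le c_T(t)+Ct\le f_T+Ct.$$
Hence $c_T(t)\to f_T$ and $P\hat\theta\to a_T$ as $t\downarrow0$. A rational function that represents $P\hat\theta$ for arbitrarily small $t$ is therefore $a_T+O(t)$. So $\|P\theta'-a_T\|\le Ct$. Hoffman's error bound for linear systems \cite{H} gives $\dist(\theta',\Theta_T)\le C\|P\theta'-a_T\|$, and the claim follows.
\end{proof}

\section{Majorization Penalty Method with Growing Penalty}

\subsection{The Algorithm and Its Convergence}

\begin{algorithm}\label{alg} (\texttt{MPM} with a variable penalty parameter)
\begin{itemize}
\item[S1] Choose any $\theta^0$ and $\rho_0>0$, and put $k=0$.
\item[S2] Take any $\pi^k\in\Pi_\Omega(z(\theta^k))$ and compute $\theta^{k+1}$ from \eqref{step}.
\item[S3] Choose $\rho_{k+1}\ge\rho_k$, increase $k$ by one, and return to S2.
\end{itemize}
\end{algorithm}

Fix $T_k$ with $\pi^k\in\Omega_{T_k}$. Then $\pi^k=\Pi_{\Omega_{T_k}}(z(\theta^k))$ and $p(\theta^k)=p_{T_k}(\theta^k)$. Let $\cT_\infty$ be the set of pieces that occur infinitely often. Put
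$$\eps_k=1/\rho_k,\quad\tau=\lim\eps_k,\quad d_k=\|\theta^{k+1}-\theta^k\|,\quad\Phi_k=p(\theta^k)+\eps_kf(\theta^k).$$
The optimality condition of \eqref{step} has the equivalent forms
\begin{align}
\theta^{k+1}&=\theta^k-\nabla p_{T_k}(\theta^k)-\eps_k\nabla f(\theta^{k+1}),\label{it1}\\
(I+\eps_kP^\top P)(\theta^{k+1}-\theta^k)&=-\nabla p_{T_k}(\theta^k)-\eps_k\nabla f(\theta^k).\label{it2}
\end{align}
Majorization and strong convexity of the subproblem give
\begin{equation}\label{desc}
\Phi_{k+1}\le p(\theta^{k+1})+\eps_kf(\theta^{k+1})\le\Phi_k-\tfrac12d_k^2 .
\end{equation}

In the next three propositions we assume that $\{\rho_k\}$ is not eventually constant. The iterates lag behind sudden changes of $\eps_k$, so we measure energy with a smoothed parameter $t_k$. For a level $\ell$ and a nonincreasing sequence $t_k\ge\eps_k$, both chosen below, put
$$q_k=p(\theta^k)-\ell,\quad\Delta_k=t_k-t_{k+1},\quad E_k=f(\theta^k)+q_k/t_k,\quad w_k=q_k/t_k^2.$$
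If $q_{k+1}\ge0$, then dividing the second inequality in \eqref{desc} by $t_k$ and using the convexity of $f$ gives
\begin{equation}\label{energy}
E_{k+1}\le E_k-\frac{d_k^2}{2t_k}+\frac{t_k-\eps_k}{t_k}\|\nabla f(\theta^{k+1})\|\,d_k+\Delta_kw_{k+1}.
\end{equation}

\begin{proposition}\label{smooth}
One can choose $\ell$, $\kappa\in(0,1)$ and $t_k\downarrow\tau$ such that $\ell\le\ell_T$ for $T\in\cT_\infty$ and, for large $k$,
$$t_{k+1}\ge\kappa t_k,\quad0\le t_k-\eps_k\le C\Delta_k,\quad0\le w_k\le C,\quad\|\nabla f(\theta^k)\|\le C.$$
If $\tau=0$, then moreover $\ell=\ell_T$ for $T\in\cT_\infty$, $\kappa=\sqrt{1-\mu}$, and
\begin{equation}\label{rec}
t_{k+1}=\kappa t_k+(1-\kappa)\eps_k .
\end{equation}
\end{proposition}
\begin{proof}
If $\tau>0$, take $\ell=0$, $t_k=\eps_k$ and $\kappa=\tau/\eps_0$, and use the boundedness of $\Phi_k$.

Let $\tau=0$. By \eqref{desc}, $d_k\to0$ and $\eps_k^2\|\nabla f(\theta^{k+1})\|^2\le2L\eps_k\Phi_k\to0$. So $\nabla p_{T_k}(\theta^k)\to0$ by \eqref{it1}, and $p(\theta^k)-\ell_{T_k}\to0$ by Proposition \ref{eb}. Also $p(\theta^{k+1})-p(\theta^k)\to0$, since $p(\theta^k)$ is bounded and $\sqrt p$ is Lipschitz. Hence $\ell_{T_k}$ is eventually equal to a constant $\ell$.

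A unit gradient step lowers $p_T$ by at least $\frac12\|\nabla p_T\|^2\ge\mu(p_T-\ell_T)$. Together with \eqref{it1}, \eqref{lip} and $p\le p_{T_k}$, this gives for large $k$
\begin{equation}\label{contr}
\sqrt{q_{k+1}}\le\kappa\sqrt{q_k}+\eps_k\|\nabla f(\theta^{k+1})\|.
\end{equation}
Take $k_0$ large and start \eqref{rec} from $t_{k_0}=\max(\eps_{k_0},\sqrt{q_{k_0}})$. Then $\eps_k\le t_k\downarrow0$ and $\Delta_k=(1-\kappa)(t_k-\eps_k)$.

For $N>k_0$, let $M$ be the maximum of $1$ and the numbers $\|\nabla f(\theta^k)\|$, $k_0\le k\le N$. Induction in \eqref{contr} gives $\sqrt{q_k}\le Mt_k/(1-\kappa)$ for these $k$. For $k_0\le k<N$ it follows that $d_k\le CMt_k$ by \eqref{it1}, and then $E_{k+1}\le E_k+CM^2\Delta_k$ by \eqref{energy}. Here $C$ depends only on $\kappa$. Summing and using $\|\nabla f(\theta^k)\|^2\le2LE_k$, we get
$$M^2\le1+2LE_{k_0}+2LCt_{k_0}M^2.$$
If $k_0$ is so large that $2LCt_{k_0}\le\frac12$, then $M$ is bounded independently of $N$. All claims follow.
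\end{proof}

\begin{remark}\label{const}
Let $\tau=0$. By restarting \eqref{rec} at a later $k_0$, we can make $t_k\le1$ and make $C$ depend only on the problem and on a bound for $\limsup\|\nabla f(\theta^k)\|$. The same is then true of the constants $C,\alpha,\eta,C_0,C_1$ in Proposition \ref{one} and in \eqref{D}--\eqref{coarse}.
\end{remark}

With this $\ell$, define $g_k=\|\nabla_\theta G_{T_k}(\theta^k,t_k)\|$, and $u_k^S=E_k-c_S(t_k)$ for $S\in\cT_\infty$.

\begin{proposition}\label{one}
There is $\alpha>0$ such that, for large $k$ and $T=T_k$,
\begin{itemize}
\item[(a)] $d_k\le t_kg_k+C\Delta_k$ and $t_kg_k\le C(d_k+\Delta_k)$;
\item[(b)] $\alpha t_kg_k^2\le u_k^T\le Cg_k^2$;
\item[(c)] $u_{k+1}^T\le u_k^T-\alpha t_kg_k^2+C\Delta_k^2/t_k$;
\item[(d)] $|c'_{T_k}(t_k)-c'_{T_{k+1}}(t_{k+1})|\le C(g_k+g_{k+1}+\Delta_k/t_k)$.
\end{itemize}
\end{proposition}
\begin{proof}
We omit the index $k$ from $t,g,d,\Delta$. The right side of \eqref{it2} equals $-t\nabla_\theta G_T(\theta^k,t)+(t-\eps_k)\nabla f(\theta^k)$, which gives (a). Note that $E_k=G_T(\theta^k,t)$. The upper bound in (b) is thus Proposition \ref{eb}, and the lower bound holds because $\nabla_\theta G_T(\cdot,t)$ is $(L+1/t)$-Lipschitz.

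Let $\hat\theta$ be the minimizer of $G_T(\cdot,t)$ nearest to $\theta^k$. Then $\|\theta^k-\hat\theta\|\le Cg$, so
$$\|\nabla p_T(\theta^k)-\nabla p_T(\hat\theta)\|=t\|\nabla_\theta G_T(\theta^k,t)-\nabla f(\theta^k)+\nabla f(\hat\theta)\|\le Ctg.$$
Propositions \ref{root} and \ref{value}(i) now give $|\sqrt{w_k}-\sqrt{-c_T'(t)}|\le Cg$. Applying \eqref{lip} to $T_k$ and to $T_{k+1}$ gives $|\sqrt{q_{k+1}}-\sqrt{q_k}|\le d$, and so $|\sqrt{w_{k+1}}-\sqrt{w_k}|\le C(d+\Delta)/t$. Since $w_k$ and $c_T'$ are bounded,
\begin{equation}\label{w}
|w_k+c_T'(t)|\le Cg,\qquad|w_{k+1}-w_k|\le C(g+\Delta/t).
\end{equation}
This proves (d). By \eqref{w} and Taylor's formula,
$$\Delta w_{k+1}\le c_T(t_{k+1})-c_T(t)+C\Delta(g+\Delta/t).$$
Inserting this in \eqref{energy} and using (a), we obtain
$$u^T_{k+1}-u^T_k\le-\frac{d^2}{2t}+\frac{C\Delta(d+\Delta)}t\le-\frac{d^2}{4t}+\frac{C\Delta^2}t .$$
A second use of (a) proves (c).
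\end{proof}

We draw three consequences. First, by (c) there is $C_0$ such that the nonnegative sequence $E_k+C_0(t_k-\tau)$ eventually decreases by at least $\alpha t_kg_k^2+\Delta_k$ per step. So $E_k$ has a limit $E_\infty$, and $D_k:=E_k-E_\infty+C_0(t_k-\tau)$ satisfies
\begin{equation}\label{D}
0<D_k\downarrow0,\qquad D_k-D_{k+1}\ge\alpha t_kg_k^2+\Delta_k .
\end{equation}

Second, write $S\sim T$ if $c_S(\tau)=c_T(\tau)$ and $c_S'(\tau)=c_T'(\tau)$. Call $k$ a \emph{switch} if $T_k\not\sim T_{k+1}$. There is $\eta>0$ such that
\begin{equation}\label{switch}
g_k+g_{k+1}+\Delta_k/t_k\ge\eta\quad\text{at every large switch }k.
\end{equation}
If the values at $\tau$ differ, this follows from (b) and $E_{k+1}-E_k\to0$. If the slopes differ, it follows from (d).

Third, (b) shows that $c_T(\tau)\le E_\infty$ for $T\in\cT_\infty$. Hence $D_k\le u_k^{T_k}+Ct_k$, and for large $k$
\begin{equation}\label{coarse}
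D_k\le C_1(g_k^2+t_k).
\end{equation}

\begin{proposition}\label{length}
We have $\sum_kd_k<\infty$.
\end{proposition}
\begin{proof}
By Proposition \ref{one}(a), it suffices to show that $\sum t_kg_k<\infty$. We first prove that, if $i$ is large and $T_i\sim T_{i+1}\sim\dots\sim T_j$, then
\begin{equation}\label{run}
\sum_{k=i}^jt_kg_k\le C\sum_{S\sim T_i}\sqrt{(u_i^S)_+}+C\sqrt{t_i}.
\end{equation}
Let $i\le k\le j$, $T=T_k$, $S\sim T$ and $\gamma=c_T-c_S$. The function $\gamma$ is analytic at $\tau$ and $\gamma(\tau)=\gamma'(\tau)=0$, so $|\gamma'|\le C\sqrt{|\gamma|}$ near $\tau$. Also $|\gamma(t_k)|=|u_k^S-u_k^T|\le|u_k^S|+Cg_k^2$. Hence
$$|\gamma(t_{k+1})-\gamma(t_k)|\le C\Delta_k\Big(\sqrt{|u_k^S|}+g_k+\Delta_k\Big).$$
Add this to Proposition \ref{one}(c), and absorb $C\Delta_kg_k$ by Young's inequality. We get
$$u_{k+1}^S\le u_k^S+C\Delta_k\sqrt{|u_k^S|}+C\Delta_k^2/t_k .$$
For $u\in\R$ and $y\ge0$ one has $u+2y\sqrt{|u|}\le(\sqrt{u_+}+y)^2$. Therefore
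$$\sqrt{(u_{k+1}^S)_+}\le\sqrt{(u_k^S)_+}+C\Delta_k/\sqrt{t_k}.$$
For $S=T$, parts (b) and (c) give the stronger estimate
$$\sqrt{(u_{k+1}^T)_+}\le\sqrt{u_k^T-\alpha t_kg_k^2}+\frac{C\Delta_k}{\sqrt{t_k}}\le\sqrt{u_k^T}-\frac{t_kg_k}C+\frac{C\Delta_k}{\sqrt{t_k}}.$$
Summing over $S\sim T_i$ and over $k$ proves \eqref{run}, because $\Delta_k/\sqrt{t_k}\le2(\sqrt{t_k}-\sqrt{t_{k+1}})$.

By \eqref{D} and \eqref{switch}, every large switch satisfies $D_k-D_{k+2}\ge t_k/C$. If $\tau>0$, there are thus finitely many switches, and \eqref{run} finishes the proof.

Let $\tau=0$. Call $k$ \emph{steep} if $D_k\le2C_1g_k^2$, and \emph{flat} otherwise. For steep $k$, \eqref{D} gives $t_kg_k\le C(\sqrt{D_k}-\sqrt{D_{k+1}})$, so the steep indices contribute a finite sum. For flat $k$, \eqref{coarse} gives $D_k\le2C_1t_k$ and $g_k^2\le t_k$. In particular, $u_k^S\le Ct_k$ for all $S\sim T_k$.

For large $l$, consider the interval of indices $B_l=\{k:2^{-l-1}<t_k\le2^{-l}\}$. Suppose it contains a flat index, and let $i$ be the first one. Then $D_i\le C2^{-l}$, so the number of switches in $B_l$ from $i$ onward is bounded independently of $l$. They divide this part of $B_l$ into a bounded number of intervals with equivalent pieces. Apply \eqref{run} to each interval that has a flat index, starting at its first flat index. This shows that the flat indices in $B_l$ contribute at most $C2^{-l/2}$, which is summable in $l$.
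\end{proof}

We can now state the convergence theorem.

\begin{theorem}\label{main}
Let Algorithm \ref{alg} be applied to \eqref{gen} with any starting point, any choice of projections and any nondecreasing sequence $\{\rho_k\}$.
\begin{itemize}
\item[(i)] $\sum_k\|\theta^{k+1}-\theta^k\|<\infty$. The limit $\theta^*$ satisfies $p(\theta^*)=p_T(\theta^*)$ for all $T\in\cT_\infty$.
\item[(ii)] If $\rho_k\to\rho<\infty$, then $\theta^*$ minimizes $f+\rho p_T$ for all $T\in\cT_\infty$. In particular, it is stationary in the sense of \cite{LL}:
$$\nabla f(\theta^*)=\rho\bar Q^\top(z(\theta^*)-\pi)\quad\text{for some }\pi\in\Pi_\Omega(z(\theta^*)).$$
If $\{\rho_k\}$ is eventually constant, the convergence is R-linear.
\item[(iii)] If $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, then $\theta^*\in\Theta_T$ for some $T\in\cT_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose first that $\eps_k=\tau$ for large $k$. By \eqref{it2} and Proposition \ref{eb},
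$$0\le\Phi_k-\min(p_{T_k}+\tau f)\le Cd_k^2\to0.$$
There are finitely many such minima, so they eventually equal $\Phi_\infty=\lim\Phi_k$. Then \eqref{desc} gives $\Phi_k-\Phi_\infty\le C(\Phi_k-\Phi_{k+1})$. Hence $\Phi_k-\Phi_\infty$ and $d_k$ decay geometrically. In every other case, Proposition \ref{length} gives finite length. The rest of (i) follows by continuity, and the rest of (ii) by passing to the limit in \eqref{it1} along $\{k:T_k=T\}$.

In (iii), the same passage to the limit gives $\theta^*\in X_T$ for all $T\in\cT_\infty$. We have $\sum t_k=\infty$, while $\sum t_kg_k^2<\infty$ by \eqref{D}. So $g_k\to0$ along a subsequence on which $T_k=T$ is constant. Since $E_k-f(\theta^k)=t_kw_k\to0$, Propositions \ref{one}(b) and \ref{value}(ii) give $f(\theta^*)=c_T(0)=f_T$.
\end{proof}

\subsection{Choosing the Penalty Parameter}

We consider two choices in step S3.
\begin{itemize}
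\item[(A)] $\rho_{k+1}=\rho_k+1$ if $\rho_k^2\,\|z(\theta^{k+1})-z(\theta^k)\|\le1$, and $\rho_{k+1}=\rho_k$ otherwise.
\item[(B)] Any nondecreasing sequence with $\rho_k\to\infty$ and $\limsup(\rho_{k+1}-\rho_k)<\delta_0$.
\end{itemize}
Raising the penalty once a residual is small is standard practice \cite{LPZL}. The features particular to (A) are the additive increment and the tolerance $\rho_k^{-2}$. Whatever the value of $\delta_0>0$, case (B) contains every unbounded schedule whose increments tend to zero.

\begin{theorem}\label{rate}
There is $\delta_0>0$, depending only on problem \eqref{gen}, such that the following hold under either (A) or (B).
\begin{itemize}
\item[(i)] $\theta^*\in\Theta_{T_k}$ for all large $k$, and $\dist(\theta^k,\Theta_{T_k})=O(1/\rho_k)$.
\item[(ii)] If $\nabla f(\theta^*)\ne0$, then $\dist(\theta^k,\Theta_{T_k})\asymp1/\rho_k$.
\item[(iii)] Under (A) we have $\rho_k\asymp k$. Under (A), and under (B) with $\rho_k\asymp k$,
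$$\|\theta^k-\theta^*\|\le\sum_{j\ge k}\|\theta^{j+1}-\theta^j\|=O(1/k).$$
\end{itemize}
\end{theorem}
\begin{proof}
Under (A) we have $\rho_k\to\infty$, because $d_k\to0$. In both cases $\sum\eps_k=\infty$. By Theorem \ref{main}(iii), $\lim\|\nabla f(\theta^k)\|^2\le2L\max_Tf_T$. The constants in Remark \ref{const} therefore depend only on the problem.

Put $\delta=2$ in case (A) and $\delta=\delta_0\le1$ in case (B). For large $k$ we have $\eps_k-\eps_{k+1}\le\delta\eps_k^2$. By \eqref{rec}, $\sigma_k=(t_k-\eps_k)/\eps_k^2$ satisfies $\sigma_{k+1}\le(1+o(1))(\kappa\sigma_k+\delta)$, so $\limsup\sigma_k\le\delta/(1-\kappa)$. Hence, for large $k$,
\begin{equation}\label{slow}
t_k=\eps_k+O(\eps_k^2),\qquad\Delta_k\le2\delta t_k^2 .
\end{equation}

Fix $S\in\cT_\infty$ and write $u_k=u_k^S$. If there are finitely many switches, then $c_T-c_S=O(t^2)$ and $c_T'-c_S'=O(t)$ for all $T\in\cT_\infty$. In that case Proposition \ref{one}(b,c) and \eqref{slow} give
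\begin{equation}\label{u}
-Ct_k^2\le u_k\le C_2(g_k^2+t_k^2),\qquad u_{k+1}\le u_k-\alpha t_kg_k^2+Ct_k\Delta_k,
\end{equation}
where $C_2$ depends only on the problem. The main task is to prove that
\begin{equation}\label{claim}
\text{there are finitely many switches, and }u_k=O(t_k^2).
\end{equation}

\emph{Proof of \eqref{claim} under (A).} Let $i<j$ be consecutive large indices at which the penalty is raised. By \eqref{slow}, $t_i-t_j=O(t_i^2)$. Since $d_i\le\eps_i^2$, Proposition \ref{one}(a,b) gives $E_i=c_{T_i}(t_i)+O(t_i^2)$, and likewise at $j$. Therefore
\begin{equation}\label{lex}
0\le D_i-D_j=c_{T_i}(t_i)-c_{T_j}(t_i)+O(t_i^2).
\end{equation}
For large $i$, this forces $(c_{T_j}(0),c'_{T_j}(0))\le(c_{T_i}(0),c'_{T_i}(0))$ in the lexicographic order. There are finitely many such pairs, so eventually $T_i\sim T_j$. Then \eqref{lex} gives $D_i-D_j=O(t_i^2)$. By \eqref{D}, for $i\le k<j$ we have $g_k^2=O(t_k)$ and $E_k=c_{T_i}(t_k)+O(t_k^2)$. The first estimate excludes large switches, by \eqref{switch} and \eqref{slow}. The second then gives $u_k=O(t_k^2)$.

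\emph{Proof of \eqref{claim} under (B).} Put $e_k=D_k/t_k$. By \eqref{D} and \eqref{slow}, for large $k$,
$$e_{k+1}\le(e_k-\alpha g_k^2)(1+3\delta t_k)\le e_k-\alpha g_k^2+3\delta t_ke_k .$$
By \eqref{coarse}, $g_k^2\ge t_k(e_k/C_1-1)$. If $6C_1\delta\le\alpha$, it follows that
$$e_{k+1}-2C_1\le\Big(1-\frac{\alpha t_k}{2C_1}\Big)(e_k-2C_1).$$
Since $\sum t_k=\infty$, eventually $0<e_k\le3C_1$, and hence
\begin{equation}\label{e}
e_{k+1}\le e_k-\alpha g_k^2+9C_1\delta t_k .
\end{equation}

Suppose that $k$ is large and $e_{k+1}>e_k$, and let $T=T_k$. By \eqref{e} and Proposition \ref{one}(b), $0\le u_k^T\le C_3\delta t_k$, where $C_3$ depends only on the problem. Now
$$e_k=\frac{u_k^T}{t_k}+\frac{c_T(t_k)-E_\infty}{t_k}+C_0 .$$
As $e_k$ is bounded, we must have $c_T(0)=E_\infty$. So $e_k$ is within $o(1)$ of the interval $J_T=c_T'(0)+C_0+[0,C_3\delta]$.

Every number strictly between $\liminf e_k$ and $\limsup e_k$ is crossed upward infinitely often, and by \eqref{e} the upward steps tend to zero. Such a number therefore lies in some $J_T$. Consequently
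$$\limsup e_k-\liminf e_k\le|\cT|C_3\delta .$$
At a large switch, on the other hand, $g_k+g_{k+1}\ge\eta/2$, so \eqref{e} gives $e_k-e_{k+2}\ge\alpha\eta^2/8-o(1)$. If $|\cT|C_3\delta<\alpha\eta^2/8$, there are thus finitely many switches.

Now \eqref{u} gives $u_{k+1}\le(1-\alpha t_k/C_2)u_k+Ct_k^3$, while $t_{k+1}^2\ge(1-4\delta t_k)t_k^2$. If $8C_2\delta\le\alpha$, then for large $K$ the bound $u_k\le Kt_k^2$ passes from $k$ to $k+1$. We choose $\delta_0$ to meet the three smallness conditions above, and \eqref{claim} follows.

(i) By \eqref{claim}, $u_k^{T_k}=O(t_k^2)$. By Proposition \ref{eb}, $\theta^k$ is within $O(t_k)$ of a minimizer of $G_{T_k}(\cdot,t_k)$. By Proposition \ref{value}(ii), it is within $O(t_k)$ of $\Theta_{T_k}$. These sets are closed, so $\theta^*\in\Theta_T$ for every $T\in\cT_\infty$.

(ii) By \eqref{claim} and Proposition \ref{one}(b), $g_k\to0$. Since $\nabla p_T$ is 1-Lipschitz and vanishes on $\Theta_T$,
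$$\dist(\theta^k,\Theta_{T_k})\ge\|\nabla p_{T_k}(\theta^k)\|\ge t_k\big(\|\nabla f(\theta^k)\|-g_k\big)=t_k\big(\|\nabla f(\theta^*)\|+o(1)\big).$$

(iii) By Proposition \ref{one}(a) and \eqref{slow}, $d_k^2/t_k\le2t_kg_k^2+Ct_k\Delta_k$. Sum the last inequality in \eqref{u}, using $t_k\Delta_k\le t_k^2-t_{k+1}^2$ and \eqref{claim}. This gives $\sum_{j\ge k}d_j^2/t_j\le Ct_k^2$, and so
\begin{equation}\label{tail}
\sum_{j\ge k}d_j^2\le C\rho_k^{-3}.
\end{equation}
Under (A), consider the steps with $N\le\rho_j<2N$ for large $N$. At most $N+1$ of them raise the penalty. The others have $d_j^2>(2N)^{-4}$, so by \eqref{tail} there are $O(N)$ of them. Summing over powers of two gives $k=O(\rho_k)$, and clearly $\rho_k\le\rho_0+k$. Finally, if $\rho_k\asymp k$, then \eqref{tail} and the Cauchy--Schwarz inequality give $\sum_{k\le j<2k}d_j=O(1/k)$. Adding these bounds for $k,2k,4k,\dots$ completes the proof.
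\end{proof}

\subsection{The Limit as a Solution of the SVM Model}

We return to \eqref{svm} in its original coordinates.

\begin{theorem}\label{local}
Apply Algorithm \ref{alg} to \eqref{svm} with $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$. Let $\theta^*=(\omega^*,b^*)$ be the limit.
\begin{itemize}
\item[(i)] If $\omega^*\ne0$, then $\|\theta^k-\theta^*\|\asymp1/\rho_k$ under (A) or (B).
\item[(ii)] Suppose $(x_1,\dots,x_n)$ lies outside a certain null set, which depends only on $s$ and the labels. Then $\theta^*$ is a local minimizer of $f$ on $\{\theta:p(\theta)\le p(\theta^*)\}$, and a strict one if $\omega^*\ne0$. In particular, if $\theta^*$ is feasible, it is a local minimizer of \eqref{svm}.
\item[(iii)] The limit is feasible if some $\Phi_k$ is smaller than every positive $\ell_T$. This holds if the data are linearly separable, or if $\theta^0$ is feasible and $\rho_0$ is large enough.
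\end{itemize}
\end{theorem}
\begin{proof}
(i) All points of $\Theta_T$ have the same $\omega$-part, say $\omega_T$. By Theorem \ref{rate}, it suffices to show that $\Theta_T$ is a single point $\theta_T$ when $\omega_T\ne0$. The vector $((z_i)_+)_{i\in T}$ is constant on $X_T$, by the first inequality in the proof of Proposition \ref{root}. If it is nonzero, one of its positive entries determines $b$. If it is zero and two values of $b$ occur, then at their midpoint $z_i<0$ for all $i\in T$. We could then shrink $\omega_T$ while staying in $X_T$, a contradiction.

(ii) The point $\theta_T$ depends only on the samples in $T$. We exclude the data for which there are $T$ with $\omega_T\ne0$ and $i\notin T$ such that
$$z_i(\theta_T)=\max_{j\in T}(z_j(\theta_T))_+ .$$
For fixed $T$ and $i$, this is a semialgebraic set whose sections in $x_i$ are empty or hyperplanes. It is therefore null.

If $\omega^*=0$, then $\theta^*$ minimizes $f$ globally. Otherwise, take the subsequence in the proof of Theorem \ref{main}(iii), along which $T_k=T$ and $g_k\to0$. Then $\theta^*=\theta_T$. Since $\theta^*$ does not minimize $f$, eventually $\nabla p_T(\theta^k)\ne0$ on this subsequence, so $\max_{j\in T}z_j(\theta^k)>0$. Exchanging an index of $T$ with one outside $T$ cannot lower $p_T(\theta^k)$. Hence $z_i(\theta^k)\ge\max_{j\in T}(z_j(\theta^k))_+$ for $i\notin T$. These inequalities pass to $\theta^*$, where they are strict by our exclusion. So $p=p_T$ near $\theta^*$, and $\{p\le p(\theta^*)\}$ coincides there with $X_T$. On $X_T$, the point $\theta^*$ is the only minimizer of $f$.

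(iii) By Theorem \ref{main}, $p(\theta^*)=\ell_T$ for some $T$. Since $\{\Phi_k\}$ is nonincreasing, $p(\theta^*)\le\Phi_k$ for all $k$.
\end{proof}

\section{Lower Bounds and Comparison of Schedules}

For $\lambda>0$, consider \eqref{svm} with $s=1$ and
$$x_1=-x_3=\lambda(1,0),\quad x_2=-x_4=\lambda(2,1),\quad x_5=0,\qquad y=(1,1,-1,-1,1).$$
Start at $\theta^0=0$, as in \cite{LL}, and resolve the initial tie by taking $T_0=T:=\{1,2,3,4\}$. The hard-margin solution for $T$ is $\theta^\circ=(1/\lambda,0,0)$. Near any point with $b=0$ we have $z_5>0$, so the feasible set coincides there with $X_T$. Thus $\theta^\circ$ is a strict local minimizer of \eqref{svm}, and it is the only local minimizer with $b=0$.

\begin{theorem}\label{lower}
Let $\{\rho_k\}$ be any positive sequence, monotone or not. The iterates \eqref{step} for this example have $b^k=0$, and the following hold.
\begin{itemize}
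\item[(i)] $\|\theta^k-\theta^\circ\|\ge\dfrac1{\lambda(k+3)}$ for all $k$.
\item[(ii)] If $\sum1/\rho_k<\infty$, then no accumulation point is a local minimizer of \eqref{svm}.
\item[(iii)] If the same sequence $\{\rho_k\}$ is used for all $\lambda$, then $\|\theta^k-\theta^\circ\|$ fails to be $O(1/k)$ for some $\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $v=\lambda\omega$, $\beta_k=1/(2\lambda^2\rho_k)$ and $\xi_k=\min(1,\,2-2v_1^k-v_2^k)$. We show by induction that $b^k=0$, $v_1^k\le1$, $\xi_k>0$ and $T_k=T$. This holds at $k=0$, with $\xi_0=1$. If it holds at $k$, then by symmetry \eqref{step} gives $b^{k+1}=0$, and $v^{k+1}$ minimizes
$$\beta\|v\|^2+(v_1-1)^2+(2v_1+v_2-2+\xi)^2,\qquad\beta=\beta_k,\ \xi=\xi_k.$$
With $N=1+6\beta+\beta^2$, the normal equations give
\begin{align}
1-v_1^{k+1}&=\beta(1+\beta+2\xi)/N\in(0,1),\label{ex1}\\
2-2v_1^{k+1}-v_2^{k+1}&=\big(\xi(1+5\beta)+2\beta^2\big)/N\in(0,2).\label{ex2}
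\end{align}
So $z_5=1$ is the unique largest entry of $z(\theta^{k+1})$, and the induction is complete.

The right side of \eqref{ex2} is at least $\xi-(\xi\beta-\beta^2)/N\ge\xi-\xi^2/4$. It is also at least $\xi/(1+\beta)$, since $N\le(1+\beta)(1+5\beta)$. Both bounds are at most $1$, so
\begin{equation}\label{xi}
\xi_{k+1}\ge\xi_k-\xi_k^2/4,\qquad\xi_{k+1}\ge\xi_k\exp(-\beta_k).
\end{equation}
Moreover, $\xi_k\le\sqrt5\,\lambda\|\theta^k-\theta^\circ\|$ by the Cauchy--Schwarz inequality.

(i) The first bound in \eqref{xi} gives $1/\xi_{k+1}\le1/\xi_k+1/3$, so $\xi_k\ge3/(k+3)$.

(ii) The second bound in \eqref{xi} keeps $\xi_k$ away from zero, so $\theta^\circ$ is not an accumulation point.

(iii) Suppose the error is $O(1/k)$ for $\lambda=1$. The right side of \eqref{ex1} is at least $\min(\beta,1)/8$. Hence $1/\rho_k\le K/(k+1)$ for some $K$ and all $k$. For $\lambda=\sqrt K$ we then have $\beta_k\le1/(2k+2)$, and \eqref{xi} gives $\xi_k\ge(3k)^{-1/2}$ for $k\ge1$.
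\end{proof}

\begin{remark}
The usual schedules now compare as follows when $\omega^*\ne0$. A constant penalty gives linear convergence to an infeasible point. The schedule $\rho_k=(k+1)^r$ with $0<r<1$ gives an error of exact order $k^{-r}$. A linear schedule gives the order $1/k$ if its slope is small enough for the data. Multiplying $\rho$ by a fixed factor greater than one after every fixed number of steps can lead to a limit that is not a local minimizer. Rule (A) attains the order $1/k$ on every instance.
\end{remark}

\section{Conclusions}

The majorization penalty method converges for every nondecreasing penalty schedule, with no assumption on the data or the iterates. When $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, a feasible limit is the hard-margin classifier of $n-s$ samples, and for almost all data it is a local minimizer of the sparse constrained model. The best worst-case rate that a schedule can give is $1/k$, and rule (A) attains it.

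The upper bounds are asymptotic, their constants depend on the instance, and they assume that the linear systems are solved exactly. We do not claim global optimality, and outside the conditions of Theorem \ref{local}(iii) the limit may be infeasible. The proofs rely on polyhedrality, so they do not cover the rank constraints of \cite{ZXQ}.

\end{document}
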